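# Probability of Root Cause beyond Binary Causes: A Complete Identification Criterion and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagnostic records often contain graded or continuous variables, and some of their effects are preventive or of unknown direction. Lu, Geng, Li and Xie (2026) introduced the probability of root cause (PRC) and identified it for binary variables with independent, nondecreasing responses. We keep independence and replace their other two hypotheses by a graphical condition that is necessary and sufficient for identification. The condition applies to binary, ordinal and continuous variables, any pattern of positive, negative and unsigned edges, any candidate set, and any set of recorded variables. When identification fails only because of ordinal variables that are recorded together with their parents and the outcome, we obtain sharp bounds. These are explicit shortest-path formulas for any number of such variables, unless some lie in a position that we call contested. One contested variable leads to a linear program, and two make the problem NP-hard. Two numerical examples are given.

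**Keywords:** Causal attribution; Monotonicity; Partial identification; Probability of root cause; Signed causal graph

## 1 Introduction

A physician or engineer who traces a failure to its origin rarely works with yes-or-no variables alone. Diseases have stages, components wear gradually, and some factors protect against the outcome. Lu et al. (2026) defined the probability of root cause (PRC) for such inquiries. Their main theorem identifies it when all variables are binary, the responses of different variables are independent, and every response from the first candidate onward is nondecreasing in all its inputs. They leave non-binary variables and sharp bounds as open problems. Three bodies of work bear on these problems.

The first concerns point identification under monotonicity. Pearl (1999) identified probabilities of causation for one binary cause, and Lu et al. (2023) identified posterior causal effects for several. Maiti et al. (2025) gave a reduction lemma and an identification algorithm for general counterfactual queries under monotonicity. These results do not characterize when the PRC is identifiable.

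The second concerns ordinal responses. Zhang et al. (2025) showed that monotonicity does not identify the probability of necessity for a binary treatment and an ordinal outcome. They gave sharp bounds, and restored identification by assuming that treatment raises the outcome by at most one level. Hashimoto et al. (2026) treated multivalued treatments by linear programming over response types. Both papers study a single response, whereas a root cause acts through a network of responses.

The third concerns bounds in networks (Zaffalon et al., 2020; Dawid et al., 2024). The closest work is that of Zhou and Sun (2026), who give sharp bounds on posterior total and mediated effects for finite variables and a complete factual record. Under full monotonicity, their bounds are optima over distributions of entire response functions. The number of these functions can be exponential in the number of parent configurations. Incomplete records and continuous responses lie outside their analysis.

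This paper determines exactly when the PRC is identifiable under independent responses and sign restrictions on the edges. Section 2 fixes notation, and Section 3 introduces two graphical notions. Section 4 gives the criterion and an identification formula, with the theorem of Lu et al. (2026) as a special case. Section 5 gives sharp bounds and shows where their computation becomes hard. Section 6 contains examples, and Section 7 discusses what remains open. All proofs are in the appendices.

## 2 Notation and Preliminaries

The causes $X=(X_1,\dots,X_p)$ and the outcome $Y=X_{p+1}$ are the vertices of a directed acyclic graph, numbered in topological order. The parents of $i$ are $pa(i)$. If only the order is known, the graph is taken to be complete.

Each $X_i$ ranges over a compact set $\mathcal X_i\subset\mathbb R$ with least element $0$ and greatest element $m_i>0$. A finite range is coded as $\{0,1,\dots,m_i\}$, and a variable is *binary* if its range has two points. To *reverse* $X_i$ is to replace it by $m_i-X_i$.

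The *response function* of $X_i$ is the random function $f_i(v)=(X_i)_{X_{pa(i)}=v}$. It is jointly measurable in $v$ and the individual, on a complete probability space. All other potential outcomes are obtained by recursive substitution. The *table* of $X_i$ is
$$Q_i(v,t)=\Pr\{f_i(v)\ge t\}.$$

Fix a nonempty candidate set $\mathcal K\subseteq\{1,\dots,p\}$, and let $\mathcal K^c$ index the other causes. The evidence $E$ consists of the *recorded* causes $X_{\mathcal E}$ and possibly $Y$.

**Definition 1** (Lu et al., 2026). The event $\mathrm{RC}$ that $X_{\mathcal K}$ is a root cause of $Y$ occurs when both of the following hold.

- *Cause condition:* $Y_{X_{\mathcal K}=a}$ is not constant in $a$.
- *Root condition:* $Y_{(X_{\mathcal K})_w}$ is constant in the value $w$ assigned to $X_{\mathcal K^c}$.

The probability of root cause is $\operatorname{PRC}(X_{\mathcal K}\Rightarrow Y\mid E=e)=\Pr(\mathrm{RC}\mid E=e)$.

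The root indicator of Lu et al. assigns values only to the non-candidates that precede the last candidate. This gives the same event, since later variables cannot affect $X_{\mathcal K}$. If no candidate has a directed path to $Y$, the PRC is zero. We exclude this case throughout.

## 3 Routes and Branch Variables

### 3.1 Paths that decide the cause and root conditions

The vertices fall on two *sides*: those in $\mathcal K$, and those outside it, including $Y$. An *entry* is an edge from outside $\mathcal K$ into $\mathcal K$. A directed path is *clear* if it contains no entry. Thus a clear path that starts outside $\mathcal K$ stays outside.

**Definition 2** (Route). A *route of the first kind* is a directed path to $Y$ whose only vertex in $\mathcal K$ is its first. A *route of the second kind* is an entry followed by a clear path to $Y$.

Routes of the first kind carry the interventions in the cause condition. Routes of the second kind carry those in the root condition.

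### 3.2 Paths that carry the evidence

**Definition 3** (Branch variable). A cause $X_i$ is a *branch variable* if

1. it has an ancestor on the other side of $\mathcal K$; and
2. there are a clear path from $X_i$ to $Y$ and a directed path from $X_i$ to a recorded cause, possibly of length zero, that have no binary vertex in common.

Both paths contain $X_i$, so a branch variable is not binary. Informally, it can pass one threshold of its value to the outcome and a different threshold to the record. A binary vertex on both paths prevents this.

**Example 1.** An overload $X_1$ produces continuous wear $X_2$, which may produce a crack $X_3$ and then a failure $Y$:
$$X_1\to X_2\to X_3\to Y.$$
An alarm $X_4$ is recorded, together with $X_1$ and $Y$. All variables except $X_2$ are binary, and $\mathcal K=\{1\}$ or $\{2\}$. If the only parent of the alarm is $X_3$, there is no branch variable. If $X_2$ is a parent of the alarm, then $X_2$ is a branch variable.

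## 4 Identifiability of the Probability of Root Cause

We express monotonicity through signed edges, as in VanderWeele and Robins (2010).

**Assumption 1** (Signed monotonicity). Each edge is labelled positive, negative or unsigned. If $l\to i$ is positive (negative), then for every individual $f_i(v)$ is nondecreasing (nonincreasing) in $v_l$. An unsigned edge imposes no restriction.

**Assumption 2** (Independent responses). The random functions $f_1,\dots,f_{p+1}$ are mutually independent.

Assumption 2 is the cross-world independence used by Lu et al. (2026), and it implies their no-confounding assumption. A *model* is a joint law of the response functions satisfying both assumptions. In a model, $Q_i(v,t)$ is a version of $\Pr(X_i\ge t\mid X_{pa(i)}=v)$, and the tables determine the observed distribution.

We call the PRC *identifiable* if all models with the same tables have the same $\Pr(\mathrm{RC},E\in B)$ for every Borel set $B$. In the *finite positive case*, all ranges are finite and $\Pr(X=x)>0$ for every $x$. The tables and the observed distribution then determine each other. For continuous variables, the observed distribution determines the tables if, for example, the parents have full support and the law of $f_i(v)$ is weakly continuous in $v$.

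The sign of a path is the product of the signs of its edges. We call the signs *coherent* if every edge of every route is signed and any two routes with the same first vertex have the same sign.

**Property 1.** Suppose that Assumption 1 holds, $Y$ is binary and the signs are coherent.

(a) After reversing suitable causes, every edge of a route other than an entry is positive. Moreover, all entries that start a route at a given vertex $c$ have the same sign.

(b) Use this coding. For $c\in\mathcal K^c$, put $o_c=m_c$ if $c$ starts a route with a negative entry, and $o_c=0$ otherwise. Define $Y'=Y_{(X_{\mathcal K})_o}$ and $Y^*=Y_{X_{\mathcal K}=0}$. Then $Y^*\le Y'\le Y$ and
$$1(\mathrm{RC},\,Y=1)=Y'-Y^*. \tag{1}$$

Part (b) extends the first step of the proof in Lu et al. (2026). We use this coding whenever $Y$ is binary and the signs are coherent.

The *quantile model* with tables $Q_i$ has
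$$f_i(v)=\max\{t\in\mathcal X_i:Q_i(v,t)\ge U_i\},$$
where the $U_i$ are independent and uniform on $(0,1)$. This standard coupling (see Fill and Machida, 2001) reproduces the tables of any model and satisfies Assumption 1.

**Theorem 1.** Under Assumptions 1 and 2, $\operatorname{PRC}(X_{\mathcal K}\Rightarrow Y\mid E)$ is identifiable if and only if

(a) $Y$ is binary;

(b) the signs are coherent; and

(c) there is no branch variable.

When these conditions hold, the PRC equals its value in the quantile model. In the finite positive case,
$$
\begin{aligned}
&\operatorname{PRC}(X_{\mathcal K}\Rightarrow Y\mid X_{\mathcal E}=x_{\mathcal E},Y=1)
=\sum_{x_{\mathcal E^c}}\frac{\Pr(X=x)}{\Pr(X_{\mathcal E}=x_{\mathcal E},Y=1)}\\
&\quad\times\sum_z\Pr(Y=1\mid X=z)\prod_{i\in\mathcal K^c}r_i^x(z_i\mid z_{pa(i)})
\Big\{\prod_{i\in\mathcal K}r_i^x(z_i\mid z^o_{pa(i)})-1(z_{\mathcal K}=0)\Big\},
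\end{aligned}\tag{2}
$$
where $z^o=(z_{\mathcal K},o_{\mathcal K^c})$ and
$$r_i^x(t\mid v)=\frac{G_i^x(v,t)-G_i^x(v,t+1)}{\Pr(X_i=x_i\mid X_{pa(i)}=x_{pa(i)})},$$
$$G_i^x(v,t)=\big[\min\{Q_i(v,t),Q_i(x_{pa(i)},x_i)\}-Q_i(x_{pa(i)},x_i+1)\big]_+. \tag{3}$$

If any condition fails and all ranges are finite, there is a value $e$ at which the PRC is undetermined for Lebesgue-almost all tables compatible with the signs.

Evidence with $Y=0$ is handled by reversing $Y$. Evidence without $Y$ is handled by averaging over its two values. The quantile model serves only to compute the answer; we do not assume that it is the true model.

In the setting of Lu et al. (2026), all variables are binary, so (a) and (c) hold. Every edge of a route ends at an index at least $\min\mathcal K$, and their monotonicity assumption makes all such edges positive, so (b) holds. Theorem 1 therefore contains their identification result. It also shows that signs are needed only on routes. When only the causal order is known, the criterion takes the following form.

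**Corollary 1.** Let the graph be complete and $Y$ binary, and let every edge into a vertex $i\ge\min\mathcal K$ be positive. The PRC is identifiable if and only if every $X_i$ with $i\le\max\mathcal E$ that is preceded by a cause on the other side of $\mathcal K$ is binary. In particular, if no cause is recorded, it is identifiable for arbitrary ordinal or continuous causes.

Indeed, in a complete graph the two paths in Definition 3 can be taken to have length at most one.

## 5 Sharp Bounds on the Probability of Root Cause

We now allow branch variables and work in the finite positive case.

### 5.1 What a record reveals about one response function

Suppose that $X_i=s$ and $X_{pa(i)}=u$ are recorded. Dropping the index $i$, put
$$\pi=Q(u,s)-Q(u,s+1),\qquad G(v,t)=\Pr\{f(v)\ge t,\ f(u)=s\}.$$

A *cell* is a pair $\xi=(v,t)$ with $0\le t\le m+1$. Write $(v,t)\sqsubseteq(\tilde v,\tilde t)$ if $t\ge\tilde t$ and, for each parent $l$, we have $v_l\le\tilde v_l$, $v_l\ge\tilde v_l$ or $v_l=\tilde v_l$ according as its edge is positive, negative or unsigned. Two cells are *adjacent* if they are comparable and differ by one unit in one coordinate.

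Let $\mathcal L$ be the polytope of functions $G$ satisfying
$$0\le G(\zeta)-G(\xi)\le Q(\zeta)-Q(\xi)\quad\text{for adjacent }\xi\sqsubseteq\zeta, \tag{4}$$
$$G(v,0)=G(u,s)=\pi,\qquad G(v,m+1)=G(u,s+1)=0\quad\text{for all }v. \tag{5}$$

A step from $\xi$ to an adjacent cell $\zeta$ costs $\{Q(\zeta)-Q(\xi)\}_+$. Let $d(\xi,\zeta)$ be the least cost of a walk from $\xi$ to $\zeta$, or $\infty$ if there is no such walk.

**Property 2.** The functions $G$ that arise from response functions with table $Q$ satisfying Assumption 1 are exactly the members of $\mathcal L$. This polytope has pointwise greatest and least members, given by
$$
\begin{aligned}
G^+(\xi)&=\min\{\pi,\ Q(\xi),\ d((u,s+1),\xi)\},\\
G^-(\xi)&=\max\{0,\ \pi+Q(\xi)-1,\ \pi-d(\xi,(u,s))\}.
\end{aligned}\tag{6}
$$

The first two terms in each line are the Fréchet bounds. The third contains the additional information supplied by monotonicity, including information from other rows of the table. Formula (6) is an instance of McShane's (1934) extension of Lipschitz functions. Each bound is attained at all cells simultaneously, which allows it to be propagated through a network without losing sharpness.

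### 5.2 Bounds for the whole network

A branch variable outside $\mathcal K$ is *contested* if some entry ends at one of its ancestors. There is one exception: when $X_{\mathcal K}$ is a single binary variable, no variable is called contested. Raising $G$ at a contested variable can raise both terms of (1), so its net effect has no fixed direction.

**Theorem 2.** Consider the finite positive case under Assumptions 1 and 2, with $Y$ binary and coherent signs. Suppose that the evidence has positive probability and includes $Y=1$, and that every branch variable is recorded together with its parents. Let $\Psi(G)$ be the right side of (2), with $G_i^x$ replaced by $G_i\in\mathcal L_i$ for each branch variable.

(a) The values of the PRC over all models with the observed distribution form the closed interval $\{\Psi(G):G\in\prod_i\mathcal L_i\}$.

(b) The upper endpoint is obtained by taking $G_i^+$ for branch variables in $\mathcal K$, taking $G_i^-$ for uncontested branch variables outside $\mathcal K$, and maximizing over the contested ones. The lower endpoint is obtained by exchanging $G_i^+$ and $G_i^-$ and minimizing.

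(c) If no variable is contested, both endpoints are given explicitly by (2) and (6). If one variable is contested, each endpoint is the value of a linear program with one unknown per cell of that variable.

The explicit case allows any number of ordinal variables and levels. It includes every single binary candidate, every candidate set with no outside parents, and every candidate set containing all the branch variables.

The same argument extends the posterior total effect of Lu et al. (2023) to ordinal networks, with no restriction on contested variables.

**Corollary 2.** Under the hypotheses of Theorem 2, the sharp lower bound on $\Pr(Y_{X_{\mathcal K}=0}=0\mid E=e)$ is attained by taking $G_i^+$ for every branch variable. The sharp upper bound is attained by taking $G_i^-$ for every branch variable.

The next result shows that the restrictions in Theorem 2 cannot simply be removed. The numbers of levels are part of the input.

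**Theorem 3.** Computing either sharp endpoint of the PRC is NP-hard in each of the following settings. In both, the graph is fixed, all edges are positive, and the observed distribution is rational and strictly positive.

(a) The record is complete, and there are two branch variables, both contested.

(b) The candidate is a single binary variable with no parents, and there are two branch variables, neither recorded.

## 6 Numerical Examples

Both examples use hypothetical probabilities.

### 6.1 Graded exposure and disease

Consider $X_1\to X_2\to Y$ with positive edges. Exposure $X_1$ and disease $X_2$ each have three levels. The symptom $Y$ has probability $0.1$, $0.5$ and $0.9$ at disease levels $0$, $1$ and $2$.

*Table 1. Distribution of disease given exposure.*

| | $X_2=0$ | $X_2=1$ | $X_2=2$ |
|---|---|---|---|
| $X_1=0$ | 0.50 | 0.40 | 0.10 |
| $X_1=1$ | 0.45 | 0.10 | 0.45 |
| $X_1=2$ | 0.10 | 0.40 | 0.50 |

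If disease is not recorded, Theorem 1 identifies the PRC of each cause. If it is recorded, it is an uncontested branch variable and Theorem 2 applies. Table 2 also reports *pairwise* bounds. These impose monotonicity on $f_2$ only between the recorded exposure and each other exposure, the two-row comparison studied by Zhang et al. (2025).

*Table 2. Values and bounds for the PRC.*

| Evidence | Method | $X_1$ | $X_2$ |
|---|---|---|---|
| $(X_1,Y)=(2,1)$ | Theorem 1 | 0.485 | 0.364 |
| $(X_1,X_2,Y)=(2,1,1)$ | Theorem 2 | [0.600, 0.800] | [0, 0.200] |
| | Pairwise | [0, 0.800] | [0, 0.800] |
| $(X_1,X_2,Y)=(2,2,1)$ | Theorem 2 | [0.356, 0.444] | [0.444, 0.533] |
| | Pairwise | [0.356, 0.711] | [0.178, 0.533] |

For the record $(2,1,1)$, the walk $(2,2)\to(1,2)\to(1,1)\to(0,1)$ costs $0.1$. Formula (6) gives $\rho=G(0,1)/\pi\in[0,0.25]$, and the two PRCs are $0.8(1-\rho)$ and $0.8\rho$. Exposure is thus the more probable root cause in every compatible model. This conclusion uses the middle row of Table 1, and the pairwise bounds miss it.

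### 6.2 Continuous wear and an alarm

Return to Example 1, with positive edges along the chain and an unsigned edge $X_3\to X_4$. Let $X_2\in[0,1]$ have mean $0.2$ without overload and $0.6$ with it, and let $\Pr\{f_3(t)=1\}=t$. Without and with a crack, let the alarm probabilities be $0.2$ and $0.8$, and the failure probabilities $0.1$ and $0.9$.

Given $(X_1,X_4,Y)=(1,1,1)$, Theorem 1 gives a PRC of $0.256/0.44=0.582$ for overload and $0.128/0.44=0.291$ for wear. If the alarm responds directly to wear, neither PRC is identifiable.

## 7 Discussion

For independent responses, Theorem 1 settles which ranges, edge signs and recorded variables identify the PRC. The outcome must be binary and the signs must be coherent along routes. The causes may be ordinal or continuous as long as none is a branch variable. Theorem 2 gives the exact remaining uncertainty when ordinal branch variables are recorded with their parents.

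Several questions remain. We have kept Assumption 2, so hidden confounding is not covered. Our bounds do not cover incoherent signs, a non-binary outcome or continuous branch variables. Theorem 3 concerns exact computation and leaves room for approximation. Finally, we have treated the tables as known. Statistical inference must account for the nonsmooth minima and maxima in (6), for which the directional methods used by Zhou and Sun (2026) may be useful.

## Appendix A. Proof of Property 1

**Part (a).** A *tail at $l$* is the part of a route from $l$ onward, provided that it does not begin with an entry. All tails at $l$ have the same sign $\sigma(l)$. This follows from coherence in each of three cases.

- If $l\notin\mathcal K$, its tails avoid $\mathcal K$. Exchanging one for another within a route gives a route with the same first vertex.
- If $l\in\mathcal K$ lies on a route of the second kind, any tail at $l$ can be substituted into that route.
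- Otherwise, every tail at $l$ is a route of the first kind starting at $l$.

We have $\sigma(Y)=+$, and an edge $l\to j$ of a route that is not an entry has sign $\sigma(l)\sigma(j)$. Reversing the variables with negative $\sigma$ makes all these edges positive. Reversal preserves coherence, because it multiplies the signs of all routes from a given vertex by the same factor. A route of the second kind now has the sign of its entry, which proves the remaining claim.

**Part (b).** Let $\mathcal A$ be the set of vertices with a clear path to $Y$, including $Y$. Call a parent $l$ of $j\in\mathcal A$ *idle* if $l$ and all its ancestors are on the same side as $j$. We use the following fact.

> **(F)** If a parent $l$ of $j\in\mathcal A$ is not idle, then $l\to j$ lies on a route. Hence either $l\in\mathcal A$ and the edge is positive, or the edge is an entry and replacing its input by $o_l$ cannot increase $f_j$.

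To prove (F), take a directed path that starts on the side opposite to $j$ and ends with $l\to j$. Start it at its last vertex on that opposite side, and append a clear path from $j$ to $Y$. The result is a route.

An intervention on $X_{\mathcal K}$ does not affect the idle parents of a vertex outside $\mathcal K$. By (F) and induction along $\mathcal A$, the outcome $Y_{X_{\mathcal K}=a}$ is therefore a nondecreasing function of $a_{\mathcal K\cap\mathcal A}$ alone.

Similarly, an intervention on $X_{\mathcal K^c}$ does not affect the idle parents of a vertex in $\mathcal K$. Induction gives $(X_j)_o\le(X_j)_w$ for all $j\in\mathcal K\cap\mathcal A$ and all $w$. Consequently,
$$Y^*=\min_aY_{X_{\mathcal K}=a},\qquad Y'=\min_wY_{(X_{\mathcal K})_w}.$$
Both families contain $Y$, obtained from $a=X_{\mathcal K}$ and $w=X_{\mathcal K^c}$, and the second is a subfamily of the first. Thus $Y^*\le Y'\le Y$.

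When $Y=1$, the cause condition is equivalent to $Y^*=0$ and the root condition to $Y'=1$. When $Y=0$, both sides of (1) vanish. ∎

## Appendix B. Proof of Theorem 1

### B.1 Sufficiency

Assume (a) and (b). We compare the factual system $X$ with two others, each including the outcome coordinate.

- In $X^*$, the candidates are set to $0$.
- In $X'$, every entry $c\to k$ transmits $o_c$ in place of the value of $c$. This is a path-specific intervention of the type studied by Avin et al. (2005).

Their outcomes are $Y^*$ and $Y'$. Let $\circ$ stand for either superscript. For a fixed vertex $i$, write $X[t]$ and $X^\circ[t]$ for the systems with $f_i$ replaced by the constant $t$.

**Lemma 1.** For $j\in\mathcal A$, we have $X_j^\circ\le X_j$. If $i$ has an ancestor on the other side and $t\le s$, then also
$$X_j^\circ[t]\le X_j^\circ[s]\le X_j[s].$$

*Proof.* Use induction along $\mathcal A$. The claims are trivial when $\circ=*$ and $j\in\mathcal K$, and the displayed inequalities are trivial when $j=i$.

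In the other cases, an idle parent of $j$ has its factual value in every system being compared. Indeed, neither it nor any of its ancestors is set to zero or receives an entry. It is also neither $i$ nor a descendant of $i$, since $i$ and its ancestors occupy both sides. For the parents that are not idle, apply (F) and the induction hypothesis. ∎

**Lemma 2.** Suppose that $X_i$ is not a branch variable, where $1\le i\le p+1$. With the laws of the other response functions held fixed, $\mathbb E\{Y^\circ1(X_{\mathcal E}\in B)\}$ depends on the law of $f_i$ only through $Q_i$.

*Proof.* Condition on all the other response functions. By Assumption 2, this leaves the law of $f_i$ unchanged. It fixes the inputs $u$ and $v$ to vertex $i$ in $X$ and $X^\circ$. The quantity inside the expectation becomes
$$\phi(f_i(v))\,\psi(f_i(u)),\qquad\text{where }\phi(t)=Y^\circ[t],\quad\psi(s)=1(X_{\mathcal E}[s]\in B).$$
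Its mean depends only on $Q_i$ if $\phi$ is constant, $\psi$ is constant, or $u=v$. One of these holds if $i=p+1$ or if $i$ has no ancestor on the other side.

In the remaining case, $\phi$ is nonconstant and, by Lemma 1, nondecreasing. Thus $\phi(0)=0$. We claim that
$$\phi(s)=1\quad\Longrightarrow\quad\psi(s)=\psi(m_i). \tag{7}$$

Suppose that $\phi(s)=1$. The systems $X^\circ[0]$ and $X^\circ[s]$ differ at $Y$. Every vertex other than $i$ at which they differ has a parent at which they differ, joined to it by an edge that is not an entry. Tracing backward gives a clear path $P_1$ from $i$ to $Y$ along which they differ. All its vertices belong to $\mathcal A$. By Lemma 1, each binary vertex of $P_1$ equals $1$ in $X^\circ[s]$, and hence in both $X[s]$ and $X[m_i]$.

If $\psi(s)\ne\psi(m_i)$, tracing backward in the same way gives a path $P_2$ from $i$ to a recorded cause along which $X[s]$ and $X[m_i]$ differ. It contains no binary vertex of $P_1$. Then $X_i$ is a branch variable, a contradiction. This proves (7).

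Taking $s=m_i$ above shows that $i\in\mathcal A$. Lemma 1 therefore gives $f_i(v)=X_i^\circ\le X_i=f_i(u)$. Hence $\phi(f_i(v))=1$ implies $\phi(f_i(u))=1$, and (7) yields
$$\phi(f_i(v))\,\psi(f_i(u))=\psi(m_i)\,\phi(f_i(v)).$$
The mean of the right side depends only on $Q_i$. ∎

Now assume (c) as well, and take two models with the same tables. Pass from one to the other by replacing one response function at a time. By (1) and Lemma 2, $\Pr(\mathrm{RC},Y=1,X_{\mathcal E}\in B)$ never changes. Reversing $Y$ preserves (a)–(c) and gives the same conclusion for $Y=0$. Thus the PRC is identifiable and can be evaluated in the quantile model.

For the formula, note that $\{X=x\}=\bigcap_{i\le p}\{f_i(x_{pa(i)})=x_i\}$. Given this event, the response functions remain independent and $f_{p+1}$ keeps its law. Multiplying their conditional probabilities gives the conditional laws of $X'$ and $X^*$. By (1), formula (2) therefore holds in every model, even without (c), provided that
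$$G_i^x(v,t)=\Pr\{f_i(v)\ge t,\ f_i(x_{pa(i)})=x_i\}. \tag{8}$$
In the quantile model, (8) equals (3).

### B.2 Necessity

For each failed condition we construct two models, I and II, with equal tables and different PRCs. They differ in the law of a single response function. Any response function not specified is identically zero.

The *signal* of an edge $l\to j$ is $1(v_l=0)$ if the edge is negative, and $1(v_l>0)$ otherwise. Vertex $j$ *relays* $l$ if $f_j$ is $m_j$ times this signal. Constants and relays satisfy Assumption 1.

For a non-binary variable with range containing $0<\mu<m$, a *two-level response* equals $H$ if a specified incoming signal is $1$, and $L$ otherwise. The pair $(L,H)$ is uniform on
$$\{(0,\mu),(\mu,m)\}\ \text{in model I},\qquad\{(0,m),(\mu,\mu)\}\ \text{in model II}. \tag{9}$$
These responses satisfy Assumption 1 and have the same table.

**Failure of (a).** Take a route of the first kind. Let its interior vertices relay their predecessors, and give $Y$ the response (9). All candidates are constant, so the root condition holds. The cause condition holds exactly when $L\ne H$. Thus $\Pr(\mathrm{RC})$ is $1$ in model I and $1/2$ in model II.

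**Failure of (b).** Choose a violation of coherence, among routes of the first kind if there is one. We define a subgraph, a vertex $j$ and two bits $\beta_1,\beta_2$ as follows.

- If a route has an unsigned edge $l\to j$, use that route. Let $\beta_1$ be the signal of the edge and $\beta_2=1-\beta_1$.
- If two routes from the same vertex have opposite signs, cut them at their common vertices. Some pair of corresponding segments has opposite signs. Replace all other segments of the second route by those of the first. We obtain two routes of the same kind that separate once and rejoin at a vertex $j$. Use their union, and let $\beta_1,\beta_2$ be the signals of its two edges into $j$.

Let $c$ be the first vertex of the subgraph. Every vertex of the subgraph except $c$ and $j$ relays its predecessor. In model I, $f_j$ is $m_j\beta_1$ or $m_j\beta_2$ with equal probability. In model II, it is $m_j\min(\beta_1,\beta_2)$ or $m_j\max(\beta_1,\beta_2)$ with equal probability. The models satisfy Assumption 1 and have the same tables.

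If only $X_c$ is intervened on, the two bits are $1(X_c>0)$ and its complement, in some order. Hence $Y$ depends on $X_c$ for every individual in model I and for none in model II.

For routes of the first kind, all candidates are constant and $c$ is the only candidate in the subgraph. Thus $\Pr(\mathrm{RC})$ is $1$ in model I and $0$ in model II.

For routes of the second kind, the edges of the subgraph that leave $c$ are exactly its entries. Hence $Y_{(X_{\mathcal K})_w}=Y_{X_c=w_c}$. The root condition always fails in model I and always holds in model II. It remains to check the cause condition in model II.

- If $j\in\mathcal K$, the last candidate on the path from $j$ to $Y$ controls $Y$ through relays.
- If $j\notin\mathcal K$, there must be two routes with distinct last candidates. Otherwise, the tail or tails from the last candidate would give a violation among routes of the first kind. Intervening on these two candidates produces all four values of $(\beta_1,\beta_2)$, so $Y$ varies.

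Thus $\Pr(\mathrm{RC})$ is $0$ in model I and $1$ in model II.

**Failure of (c), with (a) and (b) holding.** Take a branch variable and its two paths. Their last common vertex $i$ is non-binary. It has an ancestor on the other side, namely the original branch variable or one of that variable's ancestors. We may therefore assume that the clear path $P_1$ to $Y$ and the path $P_2$ to a recorded cause $X_l$ meet only at $i$.

Choose a directed path $P_0$ to $i$ whose first vertex $c$ is its only vertex on the other side. Then $P_0$ followed by $P_1$ is a route. All its edges are positive, except possibly an initial entry.

Make $X_c$ constant, equal to whichever of $0$ and $m_c$ gives the first edge signal $1$. Give $X_i$ the response (9), and let the remaining vertices of the route relay their predecessors. Along $P_2$, transmit the bit $1(X_i=m_i)$, negating it at negative edges. Then $\{H=m_i\}=\{X_l=x_l\}$ for a value $x_l$ common to both models. On this event, $Y=1$.

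If $i\notin\mathcal K$, then $Y'=1$ and $Y^*=1(L>0)$. If $i\in\mathcal K$, then $Y'=1(L>0)$ and $Y^*=0$. By (1),
$$\Pr(\mathrm{RC},X_l=x_l)=\begin{cases}\Pr(L=0,H=m_i),&i\notin\mathcal K,\\ \Pr(L>0,H=m_i),&i\in\mathcal K.\end{cases}$$
In either case, this is $0$ in one model and $1/2$ in the other.

### B.3 Failure for almost all tables

With finite ranges, the models form a product $\Theta$ of simplices. The map $T$ from models to tables is linear, and $N_e=\Pr(\mathrm{RC},E=e)$ is a polynomial on $\Theta$. Section B.2 supplies a value $e$ and two models with the same tables and different $N_e$. Their difference $\delta$ satisfies $T\delta=0$, and the directional derivative $D_\delta N_e$ is a nonzero polynomial on the affine hull of $\Theta$. Its zero set is therefore null.

By Fubini's theorem, this zero set is null within the fibre $T^{-1}(Q)$ for almost every $Q$. If $Q$ is in the relative interior of $T(\Theta)$, its fibre meets the relative interior of $\Theta$ in a nonempty relatively open set. For almost every $Q$, that set contains a point where $D_\delta N_e\ne0$. Hence $N_e$ is not constant on the models with tables $Q$. Since $Q$ determines $\Pr(E=e)>0$, the PRC is not constant either. ∎

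## Appendix C. Proof of Property 2

For $\xi=(v,t)$, let $A_\xi=\{f(v)\ge t\}$. If $\xi\sqsubseteq\zeta$, then $A_\xi\subseteq A_\zeta$ and
$$G(\zeta)-G(\xi)=\Pr\{A_\zeta\setminus A_\xi,\ f(u)=s\}.$$
This proves (4), and (5) is immediate.

Conversely, let $G\in\mathcal L$. We split the population according to whether $f(u)=s$, as Zhou and Sun (2026) do for unrestricted responses. By (4) and (5), both $G/\pi$ and $(Q-G)/(1-\pi)$ are nondecreasing in $\sqsubseteq$, equal $1$ at $t=0$, and equal $0$ at $t=m+1$. Here $0<\pi<1$ by positivity. Each is therefore the table of a quantile response function satisfying Assumption 1.

Mix these two response functions with weights $\pi$ and $1-\pi$. The mixture has table $Q$. By (5), $f(u)=s$ has probability one in the first component and zero in the second. Thus the mixture realizes $G$.

Condition (4) is equivalent to
$$G(\zeta)\le G(\xi)+\{Q(\zeta)-Q(\xi)\}_+\quad\text{for all adjacent }\xi,\zeta. \tag{10}$$
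Summing along walks gives $G(\zeta)-G(\xi)\le d(\xi,\zeta)$. Together with (5), this gives the two distance bounds in (6). Summing (4) over $t$ with $v$ fixed gives the other four bounds. Hence $G^-\le G\le G^+$ for every $G\in\mathcal L$.

It remains to show that $G^\pm\in\mathcal L$. Every term in (6) satisfies (10), the distance terms by the triangle inequality. A distance term is either finite throughout a connected component of cells or infinite throughout it, and in the latter case it can be omitted. Pointwise minima and maxima preserve (10).

Finally, $d(\xi,\zeta)\ge\{Q(\zeta)-Q(\xi)\}_+$. Thus the distance from either $(u,s+1)$ or $(v,m+1)$ to either $(u,s)$ or $(v,0)$ is at least $\pi$. Also $Q(u,s)\ge\pi$ and $Q(u,s+1)\le1-\pi$. Substituting these inequalities into (6) verifies (5) for both functions. ∎

## Appendix D. Proof of Theorem 2 and Corollary 2

By (1) and Lemma 2, every response function of a non-branch variable can be replaced by its quantile version without changing the PRC. After this replacement, (2) holds with (3) for those variables and (8) for the branch variables.

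Each branch variable is recorded with its parents, so its function (8) is the same $G_i$ for every $x$ in the sum. By Property 2, $G_i$ ranges over exactly $\mathcal L_i$. Any choices for different $i$ are realized together by independent response functions. The identified set is therefore $\Psi(\prod_i\mathcal L_i)$. It is a closed interval, being the continuous image of a compact convex set. This proves (a).

For (b), fix a branch variable $X_i$ with recorded input $u$ and value $s$. We have
$$\{X_{\mathcal E}=x_{\mathcal E}\}=D\cap\{f_i(u)=s\},\qquad D=\{X_{\mathcal E}[s]=x_{\mathcal E}\}.$$
By Lemma 1, $Y^\circ=1\{f_i(v^\circ)\ge\tau^\circ\}$, where $v^\circ$ is the input to $i$ in $X^\circ$ and $\tau^\circ\in\{0,\dots,m_i+1\}$. The objects $D$, $v^\circ$ and $\tau^\circ$ depend only on the other response functions. Hence
$$\Pr(\mathrm{RC},E=e)=\mathbb E\big[1_D\{G_i(v',\tau')-G_i(v^*,\tau^*)\}\big]. \tag{11}$$
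All members of $\mathcal L_i$ agree on cells with $v=u$ or $t\in\{0,m_i+1\}$. There are three cases.

1. If $i\in\mathcal K$, then $Y^*$ does not depend on $f_i$, so $\tau^*\in\{0,m_i+1\}$. Thus (11) is nondecreasing in $G_i$.
2. If $i\notin\mathcal K$ and no entry ends at an ancestor of $i$, then $v'=u$ on $D$. Thus (11) is nonincreasing in $G_i$.
3. Suppose that $\mathcal K=\{k\}$ with $X_k$ binary. Then $k\in\mathcal A$ is an ancestor of $i$. If $X_k'=0$, the systems $X'$ and $X^*$ coincide and the two terms cancel. If $X_k'=1$, Lemma 1 gives $X_k=1$, so $v'=u$ on $D$. Again (11) is nonincreasing in $G_i$.

These statements hold for all laws of the other response functions. We may therefore move each uncontested $G_i$ in turn to its appropriate extreme, which proves (b). Part (c) follows because $\Psi$ is affine in each $G_i$.

For Corollary 2, the inequality $Y^*\le Y$ gives
$$\Pr(Y^*=0\mid E=e)=1-\frac{\mathbb E\{Y^*1(X_{\mathcal E}=x_{\mathcal E})\}}{\Pr(E=e)}.$$
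Lemma 2 applies to this expectation. For each branch variable, it equals $\mathbb E\{1_DG_i(v^*,\tau^*)\}$, which is nondecreasing in $G_i$. ∎

## Appendix E. Proof of Theorem 3

We reduce from the balanced complete bipartite subgraph problem, which is NP-complete (Garey and Johnson, 1979, problem GT24). Given a bipartite graph with $n$ vertices on each side and $1\le h\le n$, it asks whether the graph contains $K_{h,h}$.

Let $C$ be the $0$–$1$ matrix of edges between the two sides, indexed by $1,\dots,n$. Extend it by zero rows and columns at $0$ and $n+1$. In each construction, the two branch variables take values in $\{0,\dots,n+1\}$ and have one binary parent. Their responses to parent values $0$ and $1$ are written $L_i\le H_i$. All other variables are binary, and those without parents are fair coins.

**Part (a).** Use the edges $X_1\to X_3$, $X_3\to X_4$, $X_3\to X_5$ and $X_2,X_4,X_5\to Y$. Let $\mathcal K=\{2,3\}$, and take the record $X=(1,1,1,n,n)$, $Y=1$. Then $X_4$ and $X_5$ are contested. Put $\Pr(X_3=1\mid X_1=x_1)=(1+x_1)/3$ and $\varepsilon=1/(2n+2)$. For $i=4,5$:

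- $L_i$ has mass $\varepsilon$ at each of $1,\dots,n+1$ and mass $1/2$ at $0$;
- $H_i$ has mass $\varepsilon$ at each of $0,\dots,n-1$, mass $h\varepsilon$ at $n$, and mass $(n+2-h)\varepsilon$ at $n+1$.

With $\eta=1/(4n+8)$, let the probability of $Y=1$ given $(X_2,X_4,X_5)$ be
$$q(0,a,b)=\eta(1+a+b),\qquad q(1,a,b)=2q(0,a,b)+\eta C_{ab}.$$
This function is nondecreasing and takes values in $(0,1)$.

Let $g_i(a)=\Pr(L_i=a\mid H_i=n)$. Given the recorded causes, $X_2'=1$, and $X_3'=1$ with probability $1/2$. By (1),
$$\operatorname{PRC}=\frac12+\frac{\eta}{2q(1,n,n)}\,g_4^{\mathsf T}Cg_5.$$
Every feasible $g_i$ satisfies $g_i(a)\le1/h$ for $a\ge1$. If $g_4^{\mathsf T}Cg_5=1$, the two supports therefore have at least $h$ vertices each and span a complete bipartite subgraph.

Conversely, the uniform distribution on any $h$-set $S\subseteq\{1,\dots,n\}$ is a feasible $g_i$. Give $(L_i,H_i)$ mass $\varepsilon$ at $(a,n)$ for $a\in S$, and at $(a,n+1)$ for every other $a\ge1$. Pair the remaining mass of $H_i$ with $L_i=0$. This coupling also shows that the tables are compatible with Assumption 1.

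The upper endpoint thus decides whether $K_{h,h}$ is present. Replacing $C_{ab}$ by $1-C_{ab}$ in $q$ gives the same conclusion for the lower endpoint.

**Part (b).** Let $X_1$ be the parent of $X_2$ and $X_3$, and let these two be the parents of each of $X_4$, $X_5$ and $Y$. Take $\mathcal K=\{1\}$ and the evidence $(X_1,X_4,X_5,Y)=(1,1,0,1)$. Put $\varepsilon=1/(n+2)$ and $\lambda=1+1/(2h^2)$. For $i=2,3$:

- $H_i$ is uniform;
- $L_i$ has mass $h\varepsilon$ at $1$, mass $\varepsilon/(2h)$ spread equally over $2,\dots,n+1$, and the rest at $0$.

Given $(X_2,X_3)=(a,b)$, let
$$\Pr(X_4=1\mid a,b)=2^{a+b-2n-4}(1+C_{ab}),\qquad\Pr(X_5=0\mid a,b)=2^{-a-b-1},$$
$$\Pr(Y=1\mid a,b)=\{1+1(a>0,b>0)\}/3.$$
For each of these three variables, the probability of the value $1$ lies in $(0,1)$ and is nondecreasing in $(a,b)$. The likelihood of $(X_4,X_5)=(1,0)$ is proportional to $1+C_{ab}$.

Let $\gamma_i(a)=\Pr(H_i=a,L_i>0)$. Its entries lie in $[0,\varepsilon]$ and sum to $\lambda h\varepsilon$. Since $Y'=Y$, equation (1) gives
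$$\operatorname{PRC}=\alpha-\beta\,\gamma_2^{\mathsf T}C\gamma_3,$$
where $\alpha$ and $\beta>0$ are rational numbers computable from the tables in polynomial time.

For any $h$-set $S\subseteq\{1,\dots,n\}$, there is a monotone coupling that pairs $L_i=1$ with $H_i\in S$, pairs $L_i\ge2$ with $H_i=n+1$, and pairs $L_i=0$ with the remaining mass. If $K_{h,h}$ is present, these couplings give $\gamma_2^{\mathsf T}C\gamma_3=h^2\varepsilon^2$.

Suppose that it is absent. Each $\gamma_i/(\lambda\varepsilon)$ has entries in $[0,1]$ summing to $h$, so it is a convex combination of indicators of $h$-sets. Therefore, in every model,
$$\gamma_2^{\mathsf T}C\gamma_3\le\lambda^2(h^2-1)\varepsilon^2<h^2\varepsilon^2.$$
The lower endpoint thus decides the problem. The total mass of each $\gamma_i$ is fixed, so replacing $C_{ab}$ by $1-C_{ab}$ in the table of $X_4$ gives the same conclusion for the upper endpoint. ∎
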